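\documentclass[10pt,conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\Mc}{M^*_{\mathrm{c}}}
\newcommand{\Mn}{M^*_{\mathrm{nc}}}
\newcommand{\Rc}{R_{\mathrm{c}}}
\newcommand{\Rn}{R_{\mathrm{nc}}}
\newcommand{\g}{\mathbf{g}}

\title{The Price of Causality at Finite Blocklength over a Fading Channel with CSIT and CSIR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much rate can be lost when a transmitter learns a block fading AWGN channel causally instead of in advance. The receiver knows the channel, a codeword spans $B$ blocks, and the power constraint is short term. For every fading law and every blocklength, if a non-causal code carries $K$ nats with error probability $\epsilon$, then a causal code of the same power carries at least $(1-(1-1/B)^B)K-6\sqrt{K\log(5/\delta)}-2\log(5/\delta)$ nats with error probability $\epsilon+\delta$. The leading fraction exceeds $1-1/e$, and the power controller uses no channel statistics. This fraction is the best possible for every $B$ when a block may contain many parallel branches. Its limit $1-1/e$ is the best possible for scalar Markov fading, and also for i.i.d.\ fading with parallel branches. For scalar i.i.d.\ fading, the best constant valid for all $B$ and $\epsilon$ lies between $0.632$ and $0.697$. Over all scalar fading laws, the worst case power factor that restores the full rate to first order is $\log B-\log\log\log B+O(1)$. Under a long term power constraint, no constant fraction can be guaranteed uniformly in $\epsilon$.
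\end{abstract}

\section{Introduction}
A wireless link that carries control or safety traffic has to deliver each packet by a hard deadline and from a fixed store of energy. A transmitter that knows the channel can choose when to spend that energy. At best, however, it knows the past and the present of the channel. This paper asks how much is lost by not knowing the future.

Without a deadline, nothing is lost. With channel state information at the transmitter (CSIT) and the receiver (CSIR), \textit{water filling} in time is a causal policy and achieves the ergodic capacity \cite{GV}.

With a deadline, the two cases differ. Under non-causal CSIT and a fixed energy, outage is minimized by water filling over the realized blocks \cite{CTB}. Under causal CSIT, the optimum is given by a dynamic program that needs the fading law \cite{NC}, \cite{LJ}. Our starting point is the finite blocklength analysis of Deekshith and Sharma \cite{DS}. Its codes use causal CSIT, while its converses grant the encoder the whole fading sequence. To first order this is harmless for i.i.d.\ fading, a fixed error probability and many blocks. It leaves open how much is given away when the deadline spans few blocks, when the fading has memory, or when the error probability is so small that atypical fading dominates it. Delay critical traffic operates in just these conditions.

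We bound the loss in all of these conditions at once. Under a short term power constraint, a causal transmitter with $c\le B$ times the power of a non-causal one attains the fraction $1-(1-c/B)^B>1-e^{-c}$ of its rate. The correction is of the order of the square root of the message size, for any fixed slack in the error probability. It does not depend on the blocklength or on the fading law. The scheme is water filling with a level that falls as energy is spent.

Earlier finite blocklength results with CSIT, built on the methods of \cite{PPV}, are asymptotic expansions. They cover discrete channels with state \cite{TT}, quasi static fading \cite{YCDP} and block fading \cite{DS}, \cite{DSS}. The closest work on causal power control for arbitrary gains is \cite{BLMNO}. It maximizes throughput, and its competitive ratio deteriorates with the logarithm of the dynamic range of the gains. We escape this dependence because a code only has to reach one target, which is known in advance.

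Our tools owe much to the theory of online algorithms. A price that grows exponentially with the budget consumed is a standard primal--dual device \cite{MSVV}, \cite{BN}. For linear rewards, inputs that improve steadily and then stop are the classical hard instances of one-way trading \cite{EFKT}, and $(1-1/B)^B$ is the minimax regret of that problem \cite{WWLZ}. The constant $1-1/e$ also occurs for the unit profit knapsack with a prediction about the optimum \cite{BFL}.

Our contribution has three parts. The first is a controller for concave rate functions, with coding bounds that carry its guarantee to every blocklength. The second is a set of matching converses that hold for all causal codes, under stationary Markov fading and, with parallel branches, under i.i.d.\ fading. In the scalar i.i.d.\ model of \cite{DS} they show that causality can cost $30\%$ of the rate. The third is the power needed to lose no rate, which we determine for scalar fading up to an additive constant in the power factor. We know of no earlier constant factor comparison of the two coding rates that is uniform over fading laws.

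Section \ref{sec:model} fixes the model. Sections \ref{sec:lower} and \ref{sec:upper} state the lower and upper bounds. Section \ref{sec:num} evaluates them and Section \ref{sec:con} concludes. All proofs are in the appendices.

\section{Model and Notation}
\label{sec:model}
A codeword spans $B$ blocks. Each block has $L$ parallel branches and each branch is used $n_c$ times, so the blocklength is $n=BLn_c$. The $k$th use of branch $l$ in block $b$ produces
\[
Y_{blk}=H_{bl}X_{blk}+Z_{blk},
\]
where the $Z_{blk}$ are i.i.d.\ $\mathcal N(0,1)$. The real gains $\mathbf H=(H_{bl})$ are independent of the noise and the message. \textit{Their joint law is otherwise arbitrary.} We call $L=1$ the scalar case. The model of \cite{DS} is scalar, with i.i.d., positive, finite valued gains. Complex, multicarrier and, by the singular value decomposition, MIMO channels correspond to $L>1$.

The message is uniform on $\{1,\dots,M\}$, and the decoder observes $(\mathbf Y,\mathbf H)$. A \textit{non-causal} encoder chooses its inputs from the message and all of $\mathbf H$. A \textit{causal} encoder chooses the inputs of block $b$ from the message and the gains of blocks $1,\dots,b$. As in \cite{DS}, the short term and long term power constraints require, for every message,
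\[
\mathbf{ST}:\ \|\mathbf X\|^2\le n\bar P\ \text{ a.s.},\qquad
\mathbf{LT}:\ \mathbb E_{\mathbf H}\|\mathbf X\|^2\le n\bar P .
\]
The $\mathbf{ST}$ constraint is in force everywhere except in Theorem \ref{thm:LT}. We write $\Mc(\epsilon,\bar P)$ and $\Mn(\epsilon,\bar P)$ for the largest $M$ attainable with average error probability at most $\epsilon$ by causal and non-causal encoders. Logarithms are natural.

We measure energy in units of $n\bar P$ and information in units of $n_c/2$ nats. Put $g_{bl}=BL\bar PH_{bl}^2$ and $\g=(g_{bl})$. From now on ``gain'' refers to $g_{bl}$. A branch given energy $p$ has capacity $\log(1+g_{bl}p)$ in these units. Define
\[
f_b(p)=\max_{x_l\ge0,\ \sum_l x_l\le p}\ \sum_{l=1}^L\log(1+g_{bl}x_l),\qquad
F(\g)=\max_{p_b\ge0,\ \sum_b p_b\le1}\ \sum_{b=1}^Bf_b(p_b).
\]
The function $f_b$ is concave and continuously differentiable, with $f_b(0)=0$. Unless it vanishes identically, $1/f_b'(p)$ is the water level: every branch in use has $x_l+1/g_{bl}=1/f_b'(p)$. In particular $pf_b'(p)\le L$.

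An \textit{allocation} maps $\g$ to energies $p_1,\dots,p_B\ge0$. It is \textit{causal} if $p_b$ depends only on blocks $1,\dots,b$. It has \textit{budget} $c$ if $\sum_bp_b\le c$ always, and it \textit{collects} $\sum_bf_b(p_b)$. Finally, let
\[
\rho_B(c)=1-\Big(1-\frac cB\Big)^B,\qquad
\Delta(K,\delta)=6\sqrt{K\log\frac5\delta}+2\log\frac5\delta .
\]

\section{Maximal Coding Rate: Lower bounds}
\label{sec:lower}
The power controller has two parameters, a target $r$ and a slack $a\in(0,r)$. It keeps a price $\mu_b$, whose reciprocal serves as a water level, and the information $v_b$ collected so far. It starts from $\mu_0=a$ and $v_0=0$, and acts in block $b$ as follows.
\begin{enumerate}
\item If $f_b'(0)\le\mu_{b-1}$, set $p_b=0$. Otherwise let $p_b\in(0,1)$ be the unique root of $(1-p)f_b'(p)=\mu_{b-1}$.
\item If $v_{b-1}+f_b(p_b)\ge r-a$, lower $p_b$ until equality holds. The block is then \textit{terminal}, and all later blocks get no energy.
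\item Set $\mu_b=\mu_{b-1}/(1-p_b)$ and $v_b=v_{b-1}+f_b(p_b)$.
\end{enumerate}
In the scalar case, step 1 reads $p_b=(1-\mu_{b-1}/g_b)^+/(1+\mu_{b-1})$. Combining this controller with one Gaussian codebook gives our main result.

\begin{thm}
\label{thm:main}
Consider any fading law, any $B$, $L$, $n_c$, any $\bar P>0$ and any $\epsilon,\delta\in(0,1)$, under the $\mathbf{ST}$ constraint. Let $K=\log\Mn(\epsilon,\bar P)$. Then, for $0<c\le B$,
\begin{equation}
\label{eq:main}
\log\Mc(\epsilon+\delta,c\bar P)\ \ge\ \rho_B(c)K-\Delta(K,\delta).
\end{equation}
\end{thm}
\begin{proof}
See Appendix A.
\end{proof}

Theorem \ref{thm:main} reaches the full rate only at $c=B$. A burst of extra energy in the terminal block can do much better. For $x>0$, let
\[
\Gamma(x)=\min_{a>0}\ \max_{a\le\mu\le a+x}\Big[\log\frac\mu a+\frac{e^a-1}{\mu}\Big].
\]
The bracket is convex in $\log\mu$, so its maximum is at an endpoint. The function $\Gamma$ is nondecreasing and tends to $1$ as $x\to0$. The choice $a=\log\log x$ gives
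\begin{equation}
\label{eq:Gamma}
\Gamma(x)\le\log x-\log\log\log x+o(1),\qquad x\to\infty .
\end{equation}

\begin{thm}
\label{thm:full}
In the setting of Theorem \ref{thm:main}, suppose $K>0$ and let $c=\Gamma(\min\{BL,2K/n_c\})$. Then
\[
\log\Mc(\epsilon+\delta,c\bar P)\ \ge\ K-\Delta(K,\delta).
\]
\end{thm}
\begin{proof}
See Appendix A.
\end{proof}

Both theorems rest on Lemma \ref{lem:control}, which holds for each fading realization separately. For outage capacities it gives the same comparisons with no correction and no slack $\delta$. In particular, at equal power and equal outage probability, the causal outage capacity of \cite{NC} is at least $1-1/e$ times the non-causal one of \cite{CTB}, under the $\mathbf{ST}$ constraint and for every fading law.

\section{Maximal Coding Rate: Upper bounds}
\label{sec:upper}
To show that the leading terms cannot be improved, we fix $B$, $L$ and the fading law, and let $n_c$ grow. Define
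\[
\Rn(\epsilon,\bar P)=\liminf_{n_c\to\infty}\frac{2}{n_c}\log\Mn(\epsilon,\bar P),\qquad
\Rc(\epsilon,\bar P)=\limsup_{n_c\to\infty}\frac{2}{n_c}\log\Mc(\epsilon,\bar P).
\]
Throughout this section $\bar P>0$ is arbitrary. Every fading law constructed has finitely many values, positive gains and $\Rn>0$. \textit{Markov fading} means that the gain vectors of successive blocks form a stationary, irreducible and aperiodic Markov chain.

\begin{thm}
\label{thm:markov}
Let $\epsilon\in(0,1)$ and $\eta>0$.

(a) For every $B\ge2$ and $0<c<B$, there are $L$, $\delta>0$ and a Markov fading law with
\[
\Rc(\epsilon+\delta,c\bar P)\le(\rho_B(c)+\eta)\,\Rn(\epsilon,\bar P).
\]

(b) For every $c>0$, there are $B$, $\delta>0$ and a scalar Markov fading law with
\[
\Rc(\epsilon+\delta,c\bar P)\le(1-e^{-c}+\eta)\,\Rn(\epsilon,\bar P).
\]
\end{thm}
\begin{proof}
See Appendix B.
\end{proof}

At small error probabilities, the loss occurs even without memory.

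\begin{thm}
\label{thm:iid}
Let $\eta>0$.

(a) For every $c>0$, there are $B$, $L$, $\epsilon$ and a fading law, i.i.d.\ across blocks, with
\[
\Rc(2\epsilon,c\bar P)\le(1-e^{-c}+\eta)\,\Rn(\epsilon,\bar P).
\]

(b) For every $c>1/2$, there are $B$, $\epsilon$ and a scalar i.i.d.\ fading law with
\[
\Rc(2\epsilon,c\bar P)\le\big(1-\tfrac12e^{1/2-c}+\eta\big)\,\Rn(\epsilon,\bar P).
\]
\end{thm}
\begin{proof}
See Appendix C.
\end{proof}

The next result matches Theorem \ref{thm:full} and (\ref{eq:Gamma}), including the triple logarithm.

\begin{thm}
\label{thm:fullconv}
There are absolute constants $C_0$ and $N_0$ with the following property. Let $\epsilon\in(0,1)$, let $B$ and $r$ be integers with $N=\min\{B,r\}\ge N_0$, and put
\[
c=\log N-\log\log\log N-C_0 .
\]
Then there are $\delta>0$ and a scalar Markov fading law with $|\Rn(\epsilon,\bar P)-r|\le\frac12$ and $\Rc(\epsilon+\delta,c\bar P)\le\Rn(\epsilon,\bar P)-1$.
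\end{thm}
\begin{proof}
See Appendix D.
\end{proof}

The $\mathbf{LT}$ constraint admits no constant of this kind.

\begin{thm}
\label{thm:LT}
Impose the $\mathbf{LT}$ constraint on both encoders. For all $c,\eta>0$, there are $\epsilon$ and a three valued scalar i.i.d.\ fading law, with $B=2$, such that $\Rc(2\epsilon,c\bar P)\le\eta\,\Rn(\epsilon,\bar P)$.
\end{thm}
\begin{proof}
See Appendix E.
\end{proof}

\section{Numerical Examples}
\label{sec:num}
The table lists the guaranteed fraction $\rho_B(c)$, rounded to three decimals. The fraction is $1$ when $c\ge B$.
\begin{center}
\begin{tabular}{l|cccc}
extra power & $B=2$ & $B=4$ & $B=10$ & $B\to\infty$\\\hline
none ($c=1$) & 0.750 & 0.684 & 0.651 & 0.632\\
3 dB ($c=2$) & 1 & 0.938 & 0.893 & 0.865\\
6 dB ($c=4$) & 1 & 1 & 0.994 & 0.982
\end{tabular}
\end{center}
For Theorem \ref{thm:full}, the choices $a=1.5$, $2.3$ and $3.15$ give $\Gamma(10)\le2.34$, $\Gamma(100)\le3.91$ and $\Gamma(4000)\le7.16$. So with the $B=4000$ scalar blocks used in \cite{DS}, knowing the future is worth at most $8.6$ dB in outage capacity, whatever the fading law.

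To illustrate the controller, take $L=1$, $B=3$, $c=1$ and $r=2.7$, for which Appendix A prescribes $a=0.8$. Let $\g=(2,1,16)$, so that $F(\g)\approx2.97\ge r$. The controller spends $p_1=1/3$, which raises the price to $1.2$. It skips the second block, and reaches $r-a=1.9$ with $p_3\approx0.19$.

The constants in $\Delta$ are not optimized. For $\delta=10^{-6}$, the correction is about $7.5\%$ of $K$ at $K=10^5$ nats, and it exceeds $(1-1/e)K$ below about $1500$ nats. Also, the laws in Section \ref{sec:upper} have a very wide dynamic range. They identify the worst case, and a given channel may lose much less.

\section{Conclusion}
\label{sec:con}
Under a short term power constraint, knowing the future of the fading is worth at most a factor $e/(e-1)$ in rate, to first order. For scalar fading it is worth at most a factor $\log B-\log\log\log B+O(1)$ in power. Both bounds are attained by a controller that needs no channel statistics, and both are tight for Markov fading. We have not determined the exact constant for scalar i.i.d.\ fading. Theorems \ref{thm:main} and \ref{thm:iid} place it between $1-1/e$ and $1-1/(2\sqrt e)$.

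\section*{Appendix A}
\subsection*{Lower bounds: $\mathbf{ST}$ constraint}
\begin{lem}
\label{lem:control}
Let $r>0$.

(i) For $0<c\le B$, some causal allocation of budget $c$ collects at least $\rho_B(c)r$ whenever $F(\g)\ge r$.

(ii) Some causal allocation of budget $\Gamma(\min\{BL,r\})$ collects at least $r$ whenever $F(\g)\ge r$.
\end{lem}
\begin{proof}
Run the controller with any $a\in(0,r)$. By step 3,
\begin{equation}
\label{eq:tele}
\mu_bp_b=\mu_b-\mu_{b-1}.
\end{equation}

We first bound the energy. If $p_b>0$, then $f_b'(p_b)\ge\mu_b$. Indeed, step 1 gives equality, and lowering $p_b$ in step 2 only increases $(1-p_b)f_b'(p_b)$. By (\ref{eq:tele}) and concavity,
\[
\mu_b-\mu_{b-1}\le p_bf_b'(p_b)\le\min\{f_b(p_b),L\}.
\]
Summing over $b$ and using $v_B\le r-a$, we get
\begin{equation}
\label{eq:price}
a\le\mu_B\le a+\min\{r-a,BL\}.
\end{equation}
Also $\prod_b(1-p_b)=a/\mu_B$. The inequality of arithmetic and geometric means gives
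\begin{equation}
\label{eq:energy}
\sum_bp_b\le B\big(1-(a/\mu_B)^{1/B}\big)\le\log(\mu_B/a).
\end{equation}

Next, suppose that no block is terminal. Then in every block either $f_b'(p_b)=\mu_b$, or $p_b=0$ and $f_b'(0)\le\mu_b$. In both cases $f_b(x)\le f_b(p_b)+\mu_b(x-p_b)$ for all $x\ge0$. Take any $x_b\ge0$ with $\sum_bx_b\le1$. Since $\mu_b\le\mu_B$, (\ref{eq:tele}) yields
\[
\sum_bf_b(x_b)\le v_B+\mu_B-(\mu_B-a)=v_B+a<r .
\]
Hence, if $F(\g)\ge r$, some block is terminal and the controller collects $r-a$.

For (i) with $c<B$, take $a=r(1-c/B)^B$. Then $r-a=\rho_B(c)r$. By (\ref{eq:price}) we have $\mu_B\le r$, so (\ref{eq:energy}) gives the budget $c$. For $c=B$, take $p_b=1$ in every block.

For (ii), let $a$ attain the minimum in $\Gamma(\min\{BL,r\})$. Suppose $a<r$. The terminal block $b$ has $p_b>0$ and $\mu_b=\mu_B$, so it has a branch in use with $x_l+1/g_{bl}\le1/\mu_B$. Give this branch the extra energy $(e^a-1)/\mu_B$. This multiplies $1+g_{bl}x_l$ by at least $e^a$, so the total collected is at least $r$. By (\ref{eq:price}) and (\ref{eq:energy}), the energy used is at most
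\[
\log(\mu_B/a)+(e^a-1)/\mu_B\le\Gamma(\min\{BL,r\}).
\]
Suppose instead $a\ge r$. Since $F(\g)\le\max g_{bl}$, the condition $F(\g)\ge r$ implies that some branch has gain at least $r$. Spend $(e^r-1)/r$ on the first such branch. This collects at least $r$. The energy is at most $(e^a-1)/a$, which is the value of the bracket in $\Gamma$ at $\mu=a$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:full}]
Let $\Lambda=\log(5/\delta)$ and $I_0=K-\sqrt{6K\Lambda}-\Lambda$. If $I_0\le0$, both bounds are trivial. Otherwise put $r=2I_0/n_c$.

Take a non-causal code with $e^K$ messages and error probability at most $\epsilon$. Apply Lemma \ref{lem:conv} of Appendix F, with a single group. On any realization with $F(\g)<r$, the code decodes correctly with probability at most $2e^{-\Lambda}$. Therefore
\[
\mathbb P[F(\g)<r]\le\epsilon+2e^{-\Lambda}.
\]
Now apply Lemma \ref{lem:ach} to the allocation of Lemma \ref{lem:control}(i), with $I=\rho_B(c)I_0\le K$. We obtain a causal code of power $c\bar P$, with error probability at most $\epsilon+5e^{-\Lambda}=\epsilon+\delta$ and
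\[
\log M\ge\rho_B(c)I_0-3.5\sqrt{K\Lambda}-\Lambda\ge\rho_B(c)K-(\sqrt6+3.5)\sqrt{K\Lambda}-2\Lambda .
\]
As $\sqrt6+3.5<6$, this proves Theorem \ref{thm:main}. For Theorem \ref{thm:full}, use Lemma \ref{lem:control}(ii) with $I=I_0$, and note that $r\le2K/n_c$ and that $\Gamma$ is nondecreasing.
\end{proof}

\section*{Appendix B}
\subsection*{Upper bound: Markov fading}
Let $r_1,r_2>0$. Call a finite set $\mathcal S$ of gain sequences \textit{$(r_1,r_2,c)$-hard} if $F\ge r_1$ on $\mathcal S$, while every causal allocation of budget $c$ collects at most $r_2$ on some member of $\mathcal S$.

\begin{lem}
\label{lem:markov}
Let $\mathcal S$ be $(r_1,r_2,c)$-hard, $B\ge2$, $\epsilon\in(0,1)$ and $\eta>0$. There are $\delta>0$ and a Markov fading law with
\[
r_1-\eta\le\Rn(\epsilon,\bar P)\le\max_{\mathcal S}F+\eta,\qquad \Rc(\epsilon+\delta,c\bar P)\le r_2+\eta .
\]
\end{lem}
\begin{proof}
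The chain has a \textit{good} state, a \textit{dead} state, and one state for each nonempty prefix of a member of $\mathcal S$. A prefix state has the gains of its last block. The good state has gains so large that one such block gives $F\ge r_1$. The dead state has gains so small that $B$ such blocks yield less than $\min\{r_1,r_2\}$ with energy $\max\{1,c\}$.

Perturb the gains of each state slightly, so that all gains are positive and distinct states have distinct gain vectors. Members of $\mathcal S$ share the same prefixes as before. By continuity, a small enough perturbation leaves $\mathcal S$ hard with parameters $(r_1-\eta,r_2+\eta,c)$, and raises $F$ by at most $\eta$.

From the good state the chain stays, moves to the dead state, or begins a uniformly chosen member of $\mathcal S$, each with probability $1/3$. In the last case it passes through the $B$ prefixes of that member, with the corresponding conditional probabilities, and then returns to the good state. From the dead state it stays with probability $z\in[0,1)$ and otherwise returns to the good state. The good state has stationary probability $\pi=\big(1+\frac B3+\frac1{3(1-z)}\big)^{-1}$.

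A window of $B$ blocks that contains no good block is either a member of $\mathcal S$ or entirely dead. Each member has probability $\kappa=\pi/(3|\mathcal S|)$. The dead window has probability $\omega=\pi z^{B-1}/(3(1-z))$. Both are continuous in $z$, with $\omega=0$ at $z=0$ and $\omega\to1$ as $z\to1$. Choose $z$ slightly below the first point where $\omega=\epsilon$. Then $\omega<\epsilon<\epsilon+\delta<\omega+\kappa$ for some $\delta>0$.

Since $F\ge r_1-\eta$ except on the dead window, Lemma \ref{lem:ach} gives the lower bound on $\Rn$. At rates above $\max_{\mathcal S}F+\eta$, Lemma \ref{lem:conv} shows that non-causal codes have error probability at least $\omega+\kappa-o(1)$. At rates above $r_2+\eta$, Lemma \ref{lem:policy}, applied to $\mathcal S$ and separately to the dead window, shows the same for causal codes of power $c\bar P$.
\end{proof}

The hard sets are built from two facts. First, let $0<d_0<\dots<d_J$, let $p_j\ge0$, and put $V_j=\sum_{i=1}^jd_ip_i$. Summation by parts gives
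\begin{equation}
\label{eq:abel}
\sum_{j=1}^Jp_j=\sum_{j=1}^{J-1}V_j\Big(\frac1{d_j}-\frac1{d_{j+1}}\Big)+\frac{V_J}{d_J}.
\end{equation}
All coefficients are positive, and the choice $p_j=1-d_{j-1}/d_j$ gives $V_j=d_j-d_0$. Hence
\begin{equation}
\label{eq:stair}
\sum_{j=1}^Jp_j\le\sum_{j=1}^J\Big(1-\frac{d_{j-1}}{d_j}\Big)\quad\Longrightarrow\quad\min_{1\le j\le J}\,(V_j+1-d_j)\le1-d_0 .
\end{equation}

Second, let $r\ge B$ be an integer and $L=r^2+1$. For $d,y\in[0,1]$, a block of \textit{type} $(d,y)$ has one branch of gain $e^{ry}$ and $r^2$ branches of gain $1+rd$. Take $B$ blocks of types $(d^{(b)},y^{(b)})$. If $\sum_bp_b\le c$, then
\begin{equation}
\label{eq:typeup}
\sum_bf_b(p_b)\le r\sum_b\big(y^{(b)}+d^{(b)}p_b\big)+B\log(1+c)+c .
\end{equation}
In the other direction, give energy $1/r$ to the first branch of each block. Spread the remaining $1-B/r$ evenly over the other $r^2$ branches of a block with the largest $d^{(b)}$. Using $\log(1+x)\ge x-x^2/2$, we get
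\begin{equation}
\label{eq:typelow}
F(\g)\ge r\Big(\sum_by^{(b)}+\max_bd^{(b)}\Big)-B\log r-B-1 .
\end{equation}
For fixed $B$ and $c$, the error terms in (\ref{eq:typeup}) and (\ref{eq:typelow}) are $o(r)$.

\begin{proof}[Proof of Theorem \ref{thm:markov}]
(a) Let $d_j=(1-c/B)^{B-j}$ for $0\le j\le B$, so that $\sum_{j=1}^B(1-d_{j-1}/d_j)=c$ and $1-d_0=\rho_B(c)$. For $1\le j\le B$, let $\g^{(j)}$ begin with blocks of types $(d_1,0),\dots,(d_j,0)$. If $j<B$, it continues with one block of type $(0,1-d_j)$ and then with blocks of type $(0,0)$. By (\ref{eq:typelow}), $F(\g^{(j)})\ge r-o(r)$.

Take a causal allocation of budget $c$, and let $p_1,\dots,p_B$ be its energies on $\g^{(B)}$. By causality, it uses $p_1,\dots,p_j$ on the first $j$ blocks of $\g^{(j)}$. By (\ref{eq:typeup}), it collects at most $r(V_j+1-d_j)+o(r)$ there. By (\ref{eq:stair}), the set $\{\g^{(j)}\}$ is therefore $(r-o(r),\rho_B(c)r+o(r),c)$-hard. Take $r$ large and apply Lemma \ref{lem:markov}.

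(b) Choose $B>\max\{c,1\}$ with $\rho_B(c)\le1-e^{-c}+\eta/2$. In the set just constructed, replace each block by $L$ consecutive scalar blocks, one for each branch. This leaves $F$ unchanged and only takes information away from a causal allocation. The resulting set of scalar sequences of length $BL$ is thus hard with the same parameters. Apply Lemma \ref{lem:markov} to it.
\end{proof}

\section*{Appendix C}
\subsection*{Upper bound: i.i.d.\ fading}
An i.i.d.\ law produces every arrangement of its values, including many with small $F$. We choose the law so that all of those together are rarer than any one member of the hard set.

\begin{lem}
\label{lem:iid}
Let $\mathcal S$ be $(r_1,r_2,c)$-hard, with blocks drawn from a finite alphabet. Give each letter an integer weight, and give a sequence the sum of the weights of its letters. Suppose that, for some integer $T$, every member of $\mathcal S$ has weight at least $T$, and every sequence of weight at least $T$ has $F\ge r_1$. Then some i.i.d.\ law on the alphabet and some $\epsilon$ satisfy $\Rn(\epsilon,\bar P)\ge r_1$ and $\Rc(2\epsilon,c\bar P)\le r_2$.
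\end{lem}
\begin{proof}
Let there be $k$ letters and fix $\zeta>3k^B$. Give a letter of weight $w$ the probability $\zeta^w/\Xi$, where $\Xi$ normalizes, and put $\epsilon=\zeta^T/(3\Xi^B)$. The sequences of weight below $T$ have total probability at most $k^B\zeta^{T-1}/\Xi^B<\epsilon$. Hence $\Rn(\epsilon,\bar P)\ge r_1$ by Lemma \ref{lem:ach}. Each member of $\mathcal S$ has probability at least $3\epsilon$. By Lemma \ref{lem:policy}, causal codes of power $c\bar P$ at rates above $r_2$ have error probability at least $3\epsilon-o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iid}]
(a) Fix integers $B>J>c$, and let $d_j=(1-c/J)^{J-j}$ for $0\le j\le J$. For $1\le j\le J$, the alphabet contains two block types of index $j$:
\[
\mathsf A_j=\Big(d_j,\frac{1-d_j}B\Big)\text{ of weight }B^{2j+1},\qquad
\mathsf N_j=\Big(0,\frac{1-d_j}B\Big)\text{ of weight }-B^{2j}.
\]
Let $T=0$ and $\g^{(j)}=(\mathsf A_1,\dots,\mathsf A_j,\mathsf N_j,\dots,\mathsf N_j)$. Each $\g^{(j)}$ has positive weight.

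Take any sequence of weight at least $0$, and let $j$ be the largest index in it. It contains $\mathsf A_j$, since otherwise its weight would be at most $-B^{2j}+(B-1)B^{2j-1}<0$. All its blocks have $y\ge(1-d_j)/B$. By (\ref{eq:typelow}), it has $F\ge r-o(r)$.

Let $p_1,\dots,p_J$ be the first $J$ energies that a causal allocation of budget $c$ uses on $\g^{(J)}$. By (\ref{eq:typeup}), it collects at most $r(V_j+1-d_j+J/B)+o(r)$ on $\g^{(j)}$. By (\ref{eq:stair}), for some $j$ this is at most $r(\rho_J(c)+J/B)+o(r)$. Take $J$, then $B$, then $r$ large, and apply Lemma \ref{lem:iid}.

(b) Fix an integer $J>c$. Let $d_j=\frac12\big(1-\frac{c-1/2}J\big)^{J-j}$ for $0\le j\le J$, and let $d_{J+1}=1$. Then $\sum_{j=1}^{J+1}(1-d_{j-1}/d_j)=c$, and $d_0\to\frac12e^{1/2-c}$ as $J\to\infty$. For a large integer $r$, put
\[
W=2(J+2),\qquad m=2W^Jr^2,\qquad B=(J+2)m,\qquad T=mW^{J+1}.
\]
The scalar alphabet has the following letters:
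\begin{itemize}
\item a \textit{null} letter of gain $1$ and weight $0$;
\item for $1\le j\le J+1$, a \textit{weak} letter of index $j$, with gain $rd_j$ and weight $W^j$;
\item for $1\le j\le J$, a \textit{strong} letter of index $j$, with gain $e^{r(1-d_j)}$ and weight $T-mW^j$.
\end{itemize}
For $1\le j\le J+1$, let $\g^{(j)}$ begin with runs of $m$ weak letters of each index $1,\dots,j$ in turn. If $j\le J$, one strong letter of index $j$ follows. The remaining letters are null. Each $\g^{(j)}$ has weight at least $T$.

Take any sequence of weight at least $T$. If it has two or more strong letters, each has gain at least $e^{r/2}$, so $F\ge r-2\log2$. Otherwise let $j$ be the index of its strong letter, with $j=J+1$ if it has none. Its weak letters then weigh at least $mW^j$. Those of index below $j$ weigh at most $BW^{j-1}=mW^j/2$. So at least $mW^j/(2W^{J+1})\ge r^2$ weak letters have gain at least $rd_j$. Spread energy $1-1/r$ over $r^2$ of them, and give $1/r$ to the strong letter if there is one. This shows $F\ge r-\log r-3/2$.

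Let $p_i$ be the total energy that a causal allocation of budget $c$ spends on the $i$th run of $\g^{(J+1)}$. On $\g^{(j)}$ it collects at most $r(V_j+1-d_j)+\log(1+c)+c$. By (\ref{eq:stair}) with $J+1$ levels, for some $j$ this is at most $r(1-d_0)+o(r)$. Take $J$ and then $r$ large, and apply Lemma \ref{lem:iid}.
\end{proof}

\section*{Appendix D}
\subsection*{Upper bound: full rate}
\begin{proof}[Proof of Theorem \ref{thm:fullconv}]
Let $N$ be large and $1\le c\le\log N$. Put $A=\log\log N$, $t_0=\lceil\sqrt{NA}\rceil$ and $g_t=t^2/N$. Let $F_t$ be the most that unit energy can collect from the gains $g_1,\dots,g_t$. For $t<N$ we have $F_t\le g_t<r$.

To bound $F_t$ from below, let $u=\sqrt{t/N}$, and spread the energy evenly over the last $k=\lceil tu\rceil$ of these blocks. Their gains lie between $g_t(1-2u)$ and $g_t$, and $g_t/k\le u$. Hence
\begin{equation}
\label{eq:Ft}
F_t\ge g_t(1-2u)-\frac{g_t^2}{2k}\ge g_t\Big(1-3\sqrt{t/N}\Big).
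\end{equation}

For $t_0\le t<N$, let $\g^{(t)}=(g_1,\dots,g_t,G_t,0,\dots,0)$, with $G_t$ chosen by continuity so that $F(\g^{(t)})=r$. Here $g_t\ge A\ge1$. Giving energy $1/g_t$ to block $t+1$ and the rest to the earlier blocks shows, by concavity, that
\[
r\ge\log(1+G_t/g_t)+(1-1/g_t)F_t\ge\log(1+cG_t)-\log(cg_t)+F_t-1 .
\]

Suppose a causal allocation of budget $c$ collects more than $r-2$ on every $\g^{(t)}$. Let $p_i$ be its energies on $\g^{(N-1)}$, and put $V_t=\sum_{i\le t}g_ip_i$. On $\g^{(t)}$ it collects at most $V_t+\log(1+cG_t)$. Since $\log c\le A$ and $\log g_t\le\sqrt{g_t}$, it follows that
\[
V_t\ge F_t-3-A-\sqrt{g_t},\qquad t_0\le t<N .
\]
Let $\alpha_t=1-g_t/g_{t+1}$, which satisfies $2/t-3/t^2\le\alpha_t\le2/t$. By (\ref{eq:abel}) and (\ref{eq:Ft}),
\[
c\ge\sum_{t=t_0}^{N-1}\alpha_t\frac{V_t}{g_t}
\ge\sum_{t=t_0}^{N-1}\Big[\frac2t-\frac3{t^2}-\frac6{\sqrt{tN}}-\frac{2(3+A)N}{t^3}-\frac{2\sqrt N}{t^2}\Big].
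\]
The first term sums to at least $2\log(N/t_0)\ge\log(N/A)-2\log2$. Because $t_0^2\ge NA$ and $A\ge1$, each of the other four sums is bounded by an absolute constant. Thus $c\ge\log N-\log\log\log N-C_1$ for an absolute constant $C_1>0$.

Take $C_0=C_1+1$, and $N_0$ so large that the $c$ of the theorem lies in $[1,\log N]$. For this $c$ no such allocation exists, so $\{\g^{(t)}\}$ is $(r,r-2,c)$-hard. Apply Lemma \ref{lem:markov} with $\eta=1/2$.
\end{proof}

\section*{Appendix E}
\subsection*{Upper bound: $\mathbf{LT}$ constraint}
\begin{proof}[Proof of Theorem \ref{thm:LT}]
For small $q>0$, let the gain take the values $4$, $8q^2$ and $q^3$ with probabilities $1-9q/8$, $q$ and $q/8$. Put $\epsilon=q^2/32$.

The non-causal encoder stays silent if both gains equal $q^3$, which has probability $\epsilon/2$. Otherwise it spends $(e-1)/g$ on the better block, of gain $g$, and collects $1$. Its mean energy is at most $(e-1)(\frac14+\frac5{32})<1$. Applying Lemma \ref{lem:ach} to each realization separately gives $\Rn(\epsilon,\bar P)\ge1$.

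Now take a causal code of power $c\bar P$, and consider the realization $(8q^2,q^3)$, of probability $q^2/8=4\epsilon$. For every message, causality and the $\mathbf{LT}$ constraint limit the energies on this realization to $p_1\le c/q$ and $p_2\le8c/q^2$. These collect at most $16cq$. By Lemma \ref{lem:conv}, with one group per block, the error probability at rates above $16cq$ is at least $4\epsilon-o(1)$. Hence $\Rc(2\epsilon,c\bar P)\le16cq$, which is at most $\eta$ for small $q$.
\end{proof}

\section*{Appendix F}
\subsection*{Coding lemmas}
In this appendix $t=1,\dots,n$ indexes channel uses, $h_t$ is the fading coefficient at use $t$, and $C(x)=\frac12\log(1+x)$. The first two lemmas are in unnormalized units. They combine Shannon's threshold decoding bound \cite{Sh} and the standard change of measure converse (see \cite{PPV}) with tail estimates that do not depend on $n$.

\begin{lem}
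\label{lem:ach}
Let $\pi_t\ge0$ be functions of the fading with $\sum_t\pi_t\le E$ always, and with $\sum_tC(h_t^2\pi_t)\ge I>0$ on an event $\mathcal A$. For every $\Lambda>0$, there is a code whose energy never exceeds $E$, whose error probability is at most $\mathbb P[\mathcal A^c]+3e^{-\Lambda}$, and for which
\[
\log M\ge I-3.5\sqrt{I\Lambda}-\Lambda .
\]
If the $\pi_t$ are causal, so is the code.
\end{lem}
\begin{proof}
We may assume $\Lambda\le I$, since otherwise $M=1$ suffices. Let $s=\sqrt{2I\Lambda}$, and shrink the powers to
\[
\pi_t'=\frac{E}{2(s+\Lambda)}\big(1-e^{-2s\pi_t/E}\big).
\]
Draw i.i.d.\ $\mathcal N(0,1)$ symbols $U_t(m)$. The encoder sends $X_t=\sqrt{\pi_t'}\,U_t(m)$, and falls silent as soon as this would take its energy above $E$. Fix a realization in $\mathcal A$.

By construction, $\mathbb E\exp\big((s+\Lambda)\pi_t'U_t^2/E\big)=e^{s\pi_t/E}$. Chernoff's bound shows that the encoder falls silent with probability at most $e^{-(s+\Lambda)}e^s=e^{-\Lambda}$. At this cost in error probability, we may analyze the encoder that never does.

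Put $\gamma_t=h_t^2\pi_t'$ and $I'=\sum_tC(\gamma_t)$. Since $1-e^{-x}\ge xe^{-x/2}$, we have $\pi_t'\ge\frac s{s+\Lambda}\pi_te^{-s\pi_t/E}$. For $0<\theta\le1$, both $C(\theta x)\ge\theta C(x)$ and $C(\theta x)\ge C(x)+\frac12\log\theta$ hold. Therefore
\[
I'\ge\frac s{s+\Lambda}\Big(I-\frac s2\Big)\ge I-\frac{I\Lambda}s-\frac s2=I-\sqrt{2I\Lambda}.
\]

The information density of the transmitted codeword is
\[
\imath=I'+\frac12\sum_t\Big(\frac{Y_t^2}{1+\gamma_t}-Z_t^2\Big).
\]
Let $\ell_t=\gamma_t/(1+\gamma_t)$. Factoring the difference of squares shows that the $t$th random term is $\sqrt{\ell_t}$ times a product of two independent standard normal variables. For $0\le u\le1$, Bernoulli's inequality gives $1-u^2\ell_t\ge(1-\ell_t)^{u^2}$, and so
\[
\mathbb Ee^{-u\imath}=e^{-uI'}\prod_t(1-u^2\ell_t)^{-1/2}\le e^{-u(1-u)I'} .
\]
Take $u=\sqrt{\Lambda/I}$ and $\tau=I-3.5\sqrt{I\Lambda}$. Then $(1-u)I'\ge I-(1+\sqrt2)\sqrt{I\Lambda}$, and hence $\mathbb P[\imath\le\tau]\le e^{-\Lambda}$.

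The decoder outputs the first message whose information density exceeds $\tau$. By Markov's inequality, a given wrong message passes this test with probability at most $e^{-\tau}$. With $M=\lceil e^{\tau-\Lambda}\rceil$, wrong messages contribute at most $e^{-\Lambda}$. Finally, average over the fading and fix a codebook that is no worse than the average.
\end{proof}

\begin{lem}
\label{lem:conv}
Fix a code and a fading realization $\mathbf h$. Partition the channel uses into groups and give each group a positive energy cap. Let $I$ be the maximum of $\sum_tC(h_t^2\pi_t)$ over powers that respect the caps. If every message in a set $\mathcal C$ is sent within the caps, then for every $\Lambda>0$,
\[
\sum_{m\in\mathcal C}\mathbb P[\text{correct}\mid m,\mathbf h]\le|\mathcal C|e^{-\Lambda}+\exp\big(I+\sqrt{6I\Lambda}\big).
\]
\end{lem}
\begin{proof}
If $I=0$, the output does not depend on the message and the sum is at most $1$. Assume $I>0$. Groups in which all $h_t$ vanish contribute nothing below and can be ignored.

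Let $\pi_t$ be the maximizing powers, and let $\lambda_t$ be the water level of the group containing $t$. Put $\gamma_t=h_t^2\pi_t$ and $\ell_t=\gamma_t/(1+\gamma_t)$. Water filling gives $\ell_t=\pi_t/\lambda_t$ and $h_t^2(1-\ell_t)\le1/\lambda_t$, and it exhausts each cap. So every codeword $\mathbf x$ of a message in $\mathcal C$ satisfies
\begin{equation}
\label{eq:caps}
\sum_t\frac{x_t^2}{\lambda_t}\le\sum_t\ell_t\le2I .
\end{equation}

Let $Q=\prod_t\mathcal N(0,1+\gamma_t)$. The log likelihood ratio of the output law given $\mathbf x$ to $Q$ is $\imath=\sum_t\imath_t$, where
\[
\imath_t=C(\gamma_t)+\tfrac12(1-\ell_t)(h_tx_t+Z_t)^2-\tfrac12Z_t^2 .
\]
For $s>0$, a Gaussian integral gives
\begin{align*}
\log\mathbb Ee^{s\imath_t}&=sC(\gamma_t)-\frac12\log(1+s\ell_t)+\frac{s(1+s)h_t^2(1-\ell_t)x_t^2}{2(1+s\ell_t)}\\
&\le sC(\gamma_t)-\frac{\ell_t}2\Big(s-\frac{s^2}2\Big)+\frac{s(1+s)x_t^2}{2\lambda_t}.
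\end{align*}
Summing and using (\ref{eq:caps}), we get $\log\mathbb Ee^{s\imath}\le sI+\frac34s^2\sum_t\ell_t\le sI+\frac32s^2I$. By Chernoff's bound, $\imath$ exceeds $\tau=I+\sqrt{6I\Lambda}$ with probability at most $e^{-\Lambda}$.

If $D_m$ is the decoding region of $m$, then $\mathbb P[\text{correct}\mid m,\mathbf h]\le e^{-\Lambda}+e^\tau Q(D_m)$. The regions are disjoint, so summing over $m\in\mathcal C$ proves the claim.
\end{proof}

A causal code may use a different allocation for each message. The last lemma shows that this does not defeat a hard set.

\begin{lem}
\label{lem:policy}
Let $\mathcal S$ be a finite set of gain sequences, each of positive probability. Suppose every causal allocation of budget $c$ collects at most $r_2$ on some member of $\mathcal S$. Let $r_3>r_2$. Then causal codes of power $c\bar P$ with $\log M\ge n_cr_3/2$ satisfy
\[
\sum_{\g\in\mathcal S}\mathbb P[\text{error}\mid\g]\ge1-o(1),\qquad n_c\to\infty .
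\]
\end{lem}
\begin{proof}
The block energies used for a message $m$ form a causal allocation of budget $c$. Choose $\g(m)\in\mathcal S$ on which it collects at most $r_2$. Round its energies on $\g(m)$ up to positive multiples of a fixed step. Choose the step so small that the rounded energies collect at most $(r_2+r_3)/2$.

Group the messages by $\g(m)$ and by the rounded energies. The number of classes is bounded independently of $n_c$. Apply Lemma \ref{lem:conv} to each class, with one group per block, $I\le n_c(r_2+r_3)/4$ and $\Lambda=\sqrt{n_c}$. This gives $\sum_m\mathbb P[\text{correct}\mid m,\g(m)]=o(M)$. Hence
\[
\sum_{\g\in\mathcal S}\mathbb P[\text{error}\mid\g]\ge\frac1M\sum_m\mathbb P[\text{error}\mid m,\g(m)]=1-o(1).\qedhere
\]
\end{proof}

\end{document}
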